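# Why Three Interpolators? The Optimal Sample Complexity of Aggregation with Vector Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

In realizable regression with real labels, the median of three interpolators reaches cutoff loss $\varepsilon$ from $O(d/\varepsilon)$ examples, where $d$ is the $\gamma$-graph dimension. No learner has a better worst-case guarantee. We ask whether aggregation remains optimal for labels in $\mathbb R^k$, and show that it does not. For the Euclidean norm, and for every smooth norm, the optimal sample complexity of aggregating interpolators, over all rules and all ensemble sizes, is
$$\Theta\Big(\frac d\varepsilon\min\Big\{k,\ln\frac1\varepsilon\Big\}\Big).$$
In contrast, we give a learner that needs only $O(d/\varepsilon)$ examples for labels in any metric space. Finally, for fixed $k$, the least number of interpolators that removes the factor $\ln(1/\varepsilon)$ is exactly $k+2$. For a general norm, it is the Helly number of the balls plus one.

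## 1 Introduction

An *interpolator* returns a hypothesis from a given class that fits the training data exactly. An *aggregation algorithm* runs an interpolator on several subsamples and combines the predictions. Høgsgaard, Larsen and Zou (2026), henceforth HLZ, showed that for real labels the median of three interpolators attains the optimal worst-case rate in terms of the $\gamma$-graph dimension.

Their argument uses the order of the real line: an interval that contains two of three numbers contains their median. The other objects in their work make sense for vector labels. We therefore ask: is the optimality of aggregation a fact about learning or a fact about the line, how much can aggregation lose in dimension $k$, and what replaces the number three?

Let the labels lie in a metric space $(\mathcal Y,\rho)$, usually $\mathbb R^k$ with a norm, and fix $\gamma>0$. Two labels are *far* if their distance exceeds $\gamma$, and *near* otherwise. A distribution $\mathcal D$ on $\mathcal X\times\mathcal Y$ is *realizable* by $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ if its labels are given by some member of $\mathcal H$. Following Attias et al. (2023) and HLZ, we use the cutoff loss
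$$\mathcal L^\gamma_{\mathcal D}(f)=\mathbb P_{(x,y)\sim\mathcal D}[\rho(f(x),y)>\gamma].$$
Sample complexity refers to expected loss at most $\varepsilon$, in the worst case over classes of $\gamma$-graph dimension at most $d$, interpolators and realizable distributions. Our results are as follows.

**A lower bound for aggregation with arbitrary rules.** For every smooth norm on $\mathbb R^k$, aggregation needs $\Omega((d/\varepsilon)\min\{k,\ln(1/\varepsilon)\})$ examples. The rule may be randomized, may depend on the test point and on the class, and may predict outside the convex hull of its inputs.

**General learners do not pay for the label dimension.** In every metric space, $O(d/\varepsilon)$ examples suffice. Aggregation is therefore suboptimal by an unbounded factor, even when both are measured by the $\gamma$-graph dimension.

**Randomized Radon points are optimal among aggregation rules.** A randomized rule applied to $2(k+1)^2$ interpolators needs $O(kd/\varepsilon)$ examples. Together with the bound for a single interpolator, this matches the lower bound up to a universal constant.

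**The number of interpolators is the Helly number plus one.** For a fixed norm, $m$ interpolators can be aggregated at the rate $O(d/\varepsilon)$ if and only if $m$ exceeds the Helly number of the $\gamma$-balls. In the scalar setting of HLZ, this shows that no rule on two interpolators can replace the median of three.

## 2 Related Work

HLZ is the closest work. It extends to regression the majority-of-three analysis of Aden-Ali et al. (2024), which Asilis et al. (2025) had carried to multiclass learning. Earlier results on voting include Simon (2015), Hanneke (2016) and Larsen (2023). Rawal and Zhivotovskiy (2026) proved that majority-of-three is also optimal with high probability. Montasser (2026) studied bagging and the number of oracle calls in adversarially robust learning.

For metric labels, Attias et al. (2023) aggregate learners that work at a smaller cutoff. The generalized medians of Minsker (2015) and Hsu and Sabato (2016) likewise enlarge the radius. Here, as in HLZ, the loss and the dimension use the same $\gamma$. The best earlier guarantees we know of in that setting, for general metric labels, come from a single interpolator. The analyses of Attias et al. and HLZ lose a squared logarithm, and the $\varepsilon$-net theorem for partial classes of Bourneuf et al. (2025) has a single logarithm. Theorem 3.5(b) is a version of the latter, and we claim no novelty for it.

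Radon points were used to approximate centerpoints by Clarkson et al. (1996), and to combine parameter vectors of learned models by Kamp et al. (2017). The link between Helly-type properties and rules that tolerate one bad input goes back to Baker and Pixley (1975). Bousquet et al. (2020) related optimal proper learning to a Helly number of the hypothesis class. Our Helly number belongs to the label space.

We also borrow several techniques. The leave-one-out argument is that of Haussler et al. (1994), and grouping points by their error probability follows Aden-Ali et al. and HLZ. Lemma B.2 uses constraint sampling in the manner of Clarkson (1995) and of the stable compression analysis of Bousquet et al. The hashing of subtrees in Section C.1 comes from model-based compressed sensing (Baraniuk et al., 2010; Indyk and Razenshteyn, 2013). Labels that identify a hypothesis appear in Daniely et al. (2011) and HLZ.

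## 3 Summary of Results

We begin with the dimension of Attias et al. (2023) and the aggregation model of HLZ, written for general labels.

**Definition 3.1 ($\gamma$-graph dimension).** A set $Z\subseteq\mathcal X$ is *shattered* with witness $f\in\mathcal H$ if, for every $B\subseteq Z$, some $h\in\mathcal H$ is far from $f$ on $B$ and equal to $f$ on $Z\setminus B$. The $\gamma$-graph dimension of $\mathcal H$ is the largest size of a shattered set.

**Definition 3.2 (Aggregation algorithm).** Given an interpolator $\mathcal A$ and a sample $S$ of size $n$, an aggregation algorithm $\mathcal A'$ selects sequences $S_1,\dots,S_m$ of examples from $S$, where $m\le m(n)<\infty$. It returns
$$x\mapsto r\big(\mathcal A(S_1)(x),\dots,\mathcal A(S_m)(x),x\big).$$
The selection is arbitrary. The rule $r$ is any map into $\mathcal Y$ chosen before seeing $S$. Each of the two may use its own independent random bits.

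The lower bounds of HLZ restrict $r$ to be proper or interpolating, and we impose neither restriction. In our lower bounds the algorithm may be designed with full knowledge of $\mathcal H$ and $\mathcal A$. Our aggregation upper bounds use no such knowledge.

A norm is *smooth* if it is differentiable away from the origin. Examples are the $\ell_p$ norms with $1<p<\infty$.

**Theorem 3.3.** *There is a universal $c>0$ with the following property. Fix a smooth norm on $\mathbb R^k$, an integer $d\ge3$ and $0<\varepsilon\le1/8$. There are a class of $\gamma$-graph dimension at most $d$ and an interpolator such that, for every aggregation algorithm $\mathcal A'$ and every*
$$n\le c\,\frac d\varepsilon\min\Big\{k,\ln\frac1\varepsilon\Big\},$$
*some realizable $\mathcal D$ satisfies $\mathbb E_{S\sim\mathcal D^n}[\mathcal L^\gamma_{\mathcal D}(\mathcal A'(S))]>\varepsilon$.*

**Proof overview of Theorem 3.3.** Test points are associated with nodes of a binary tree with $s$ levels, and each hypothesis errs along one root-to-leaf path. Such paths have VC dimension one. We place the leaves in $\mathbb R^{O(s)}$ and give each node a halfspace that contains only leaves below it. By hashing the nodes to coordinates, we ensure that every point in the convex hull of the leaves still lies in $s/2$ of these halfspaces. Combining predictions therefore removes at most a constant fraction of the errors. Further random halfspaces penalize leaving the hull, and the Hales–Jewett theorem makes the identity of the test point useless to the rule. The proof is in Section C.1.

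The next theorem shows that this loss is specific to aggregation.

**Theorem 3.4.** *Let $\mathcal Y$ be any metric space and let $\mathcal H$ have $\gamma$-graph dimension at most $d$, where $d\ge1$. There is a deterministic learner whose expected cutoff loss is at most $50d/(n+1)$ on every realizable distribution.*

This rate is optimal in the worst case for $d\ge2$ whenever $\mathcal Y$ has two labels at distance more than $2\gamma$. The problem then contains binary classification, so the lower bound of Ehrenfeucht et al. (1989) applies.

**Proof overview of Theorem 3.4.** For each candidate label of the test point, consider the hypotheses that are either exact or far on every example. Among those that fit a random half of the data, take one with as many far examples as possible. If two candidate labels are far from each other, an exchange argument shows that at least one of their two extremal hypotheses is far at the test point. Hence the labels for which this has probability below $1/2$ are pairwise near, and the learner predicts one of them. The true label is among them except with probability $O(d/n)$. The proof is in Section B.2.

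We next match Theorem 3.3. A *half-sample* of $S$ keeps each example independently with probability $1/2$.

**Theorem 3.5.** *Fix any norm on $\mathbb R^k$. The following hold for every class of $\gamma$-graph dimension at most $d$, where $d\ge1$, every interpolator and every realizable distribution.*

*(a) A randomized rule depending only on $k$, applied to $2(k+1)^2$ independent half-samples, has expected cutoff loss at most $132(k+1)d/(n+1)$. It predicts inside the convex hull of its inputs.*

*(b) The interpolator trained on one half-sample has expected cutoff loss at most $\frac{3d}{n+1}\big(1+\ln(1+\frac{n+1}d)\big)$.*

The better of these algorithms has sample complexity $O((d/\varepsilon)\min\{k,\ln(1/\varepsilon)\})$, which gives the rate in the abstract. In particular, for smooth norms with $k\ge\ln(1/\varepsilon)$, no ensemble improves on the worst case of one interpolator by more than a constant factor.

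**Proof overview of Theorem 3.5.** A Radon point corrects one wrong prediction, but it may fail as soon as two are wrong. We construct a random point that also corrects one wrong prediction, and whose failure probability is always at most $O(k/\ln(k+1))$ times the fraction of wrong predictions. On test points with at least two wrong predictions, this fraction contributes $O(d\ln(k+1)/n)$ in expectation. The two logarithms cancel. The proof is in Section B.1.

It remains to ask how small the ensemble can be.

**Definition 3.6 (Helly number).** The Helly number $\kappa$ of a norm on $\mathbb R^k$ is the least integer such that every finite family of closed $\gamma$-balls with empty intersection has at most $\kappa$ members with empty intersection.

We always have $2\le\kappa\le k+1$. For $\ell_\infty$ we have $\kappa=2$, and for smooth norms $\kappa=k+1$ (Appendix A).

**Theorem 3.7.** *Fix a norm on $\mathbb R^k$ with Helly number $\kappa$.*

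*(a) In the setting of Theorem 3.5, a deterministic rule applied to $m=\kappa+1$ independent half-samples has expected cutoff loss at most $m(10+3\ln m)\,d/(n+1)$.*

*(b) There is $c_\kappa>0$ such that the following holds for $d\ge3$ and $0<\varepsilon\le c_\kappa$. There are a class of $\gamma$-graph dimension at most $d$ and an interpolator such that, for every $n\le c_\kappa(d/\varepsilon)\ln(1/\varepsilon)$, every aggregation algorithm using at most $\kappa$ hypotheses has expected cutoff loss above $\varepsilon$ on some realizable distribution.*

**Proof overview of Theorem 3.7.** Given $\kappa+1$ predictions, the balls that contain all but at most one of them have a common point. For the lower bound, we place the true label at the center of one of $\kappa$ balls with empty intersection. We arrange that $\kappa$ predictions may leave all of these balls possible. The proofs are in Sections B.1 and C.2.

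We close with the scope of these results. All bounds are in expectation, and we make no claims about running time. The common scale $\gamma$ matters: if the loss is measured at $2\gamma$, three interpolators suffice in every dimension (Section B.1). We do not know whether a deterministic rule can attain Theorem 3.5(a). Theorem 3.7(a) comes within a factor $O(\ln(k+1))$.

## A Definitions

Training sequences may be empty. As is customary, we suppress questions of measurability. All hard distributions have finite support.

Let $\mathbb T_s$ be the tree of binary strings of length less than $s$. Its *leaves* are the strings of length $s-1$. We write $|I|$ for the length of a node, and $I\preceq J$ if $I$ is a prefix of $J$, possibly equal to it. A *subtree* is a prefix-closed set of nodes. By the Catalan bound, there are at most $4^j$ subtrees with $j$ nodes.

Besides the minimax theorem for finite games, we use four classical results.

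- **Helly.** If finitely many convex sets in $\mathbb R^k$ have empty intersection, then at most $k+1$ of them already do.
- **Radon.** Any $k+2$ points of $\mathbb R^k$, with repetitions allowed, split into two groups whose convex hulls meet. A common point is a *Radon point*. It stays in the convex hull when any one of the $k+2$ points is deleted.
- **Sauer–Shelah.** A family of subsets of a $t$-element set with VC dimension at most $d$ has at most $\sum_{j\le d}\binom tj\le\binom{t+d}d\le(e(1+t/d))^d$ members.
- **Hales–Jewett.** For every finite set $X_0$ and finite number of colors, there is $t$ such that every coloring of $X_0^t$ has a monochromatic line. A *line* is obtained by fixing some coordinates, but not all, and letting the others take a common value in $X_0$. This value identifies the line with $X_0$. Two distinct lines share at most one point.

The following lemma lets us replace halfspaces by balls.

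**Lemma A.1.** *Fix a smooth norm, a nonconstant affine function $g$, and a finite set $F\subseteq\{g<0\}$. For every sufficiently large $R$ there is a point $y_g$ such that $\|u-y_g\|<R$ for all $u\in F$, and $\|u-y_g\|>R$ whenever $g(u)>0$.*

*Proof.* Let $\lambda$ be the linear part of $g$, and let the unit vector $w$ maximize $\lambda$ on the unit ball. Rescale $g$ so that $\lambda(w)=1$. Then $\lambda\le\|\cdot\|$ with equality at $w$, so $\lambda$ is the derivative of the norm at $w$. Choose $o$ with $g(o)=0$ and put $y_g=o-Rw$. For each $u$, the quantity
$$\|u-y_g\|-R=R\big(\|w+(u-o)/R\|-1\big)$$
is at least $g(u)$ and tends to $g(u)$ as $R\to\infty$. ∎

Apply this to the $k+1$ functions $-u_1,\dots,-u_k$ and $1+\sum_ju_j$. Any $k$ of them are negative at a common point, and at every point one of them is positive. Hence $\kappa=k+1$ for smooth norms.

## B Upper Bounds

We use two lemmas, which are proved in Sections B.3 and B.4. The first holds in any metric space.

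**Lemma B.1.** *Let $\mathcal H$ have $\gamma$-graph dimension at most $d$, where $d\ge1$, and let $(x_i,y_i)_{i\in[N]}$ be realizable. For each $T\subseteq[N]$, let $h_T\in\mathcal H$ be a possibly random hypothesis with $h_T(x_i)=y_i$ for all $i\in T$. Draw $T$ uniformly and independently of these choices, and put*
$$p_i=\mathbb P[h_T(x_i)\text{ is far from }y_i\mid i\notin T].$$
*Then, for all $R\subseteq[N]$ and $m\ge1$,*
$$\sum_{i\in R}p_i\le3d\big(1+\ln(1+|R|/d)\big),\tag{1}$$
$$\sum_{i=1}^Np_i\min\{1,mp_i\}\le d(20+6\ln m).\tag{2}$$

**Lemma B.2 (Randomized Radon point).** *Let $m=2(k+1)^2$ and $\psi=4(k+1)/\log_2(k+1)$. Given $z_1,\dots,z_m\in\mathbb R^k$, put $C_B=\operatorname{conv}\{z_j:j\notin B\}$ for $B\subseteq[m]$. There is a random point $\mathbf z$ that always lies in $C_B$ when $|B|\le1$, and that satisfies*
$$\mathbb P[\mathbf z\notin C_B]\le\psi|B|/m\qquad\text{for every }B\subseteq[m].$$

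### B.1 Proofs of Theorem 3.5 and Theorem 3.7(a)

Train the interpolator on $m$ independent half-samples of $S\sim\mathcal D^n$. Let $\mathbf B\subseteq[m]$ index the hypotheses that are far from the label at a fresh test example.

Equivalently, draw $N=n+1$ examples and a uniform index $i\in[N]$. Use example $i$ for testing and the others, in their original order, as $S$. Fix the $N$ examples, and let $h_T$ be the output of the interpolator on the subsequence indexed by $T$. Given $i$, each $j\in[m]$ belongs to $\mathbf B$ independently with probability $p_i$. The probability that $j$ and at least one other index belong to $\mathbf B$ is at most $p_i\min\{1,mp_i\}$. Summing over $j$, averaging over $i$ and applying (2) gives
$$\mathbb E\big[|\mathbf B|\,\mathbf 1\{|\mathbf B|\ge2\}\big]\le\frac{md(20+6\ln m)}{n+1}.\tag{3}$$

*Proof of Theorem 3.5.* For (a), predict the point of Lemma B.2. The $\gamma$-ball around the true label is convex, so it contains $C_{\mathbf B}$. There is thus no error if $|\mathbf B|\le1$, and otherwise the error probability is at most $\psi|\mathbf B|/m$. Since $m\le(k+1)^3$, we have $20+6\ln m\le33\log_2(k+1)$. By (3), the expected loss is at most
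$$\frac{33\,\psi\,d\log_2(k+1)}{n+1}=\frac{132(k+1)d}{n+1}.$$
For (b), the error probability given the $N$ examples is $\frac1N\sum_ip_i$. Apply (1) with $R=[N]$. ∎

*Proof of Theorem 3.7(a).* Consider all closed $\gamma$-balls that miss at most one of the $\kappa+1$ predictions, counted with multiplicity. Any $\kappa$ of these balls share a prediction. By the definition of $\kappa$ and compactness, all of them share a point. Predict such a point, or anything if there are no such balls. When $\kappa=k+1$, a Radon point is a valid choice.

If $|\mathbf B|\le1$, the ball around the true label belongs to the family, so there is no error. The expected loss is therefore at most $\mathbb P[|\mathbf B|\ge2]$, which is at most half the right side of (3). ∎

For the remark about cutoff $2\gamma$, take $m=3$ and predict the center of any $\gamma$-ball containing two predictions. If $|\mathbf B|\le1$, such a ball exists and meets the $\gamma$-ball around the true label. By (3), the expected loss at cutoff $2\gamma$ is $O(d/n)$.

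### B.2 Proof of Theorem 3.4

Let $N=n+1$, and let $\sigma=(x_i,y_i)_{i\in[N]}$ be realizable. Call $B\subseteq[N]$ a *pattern* of $\sigma$ if some $h\in\mathcal H$ has $h(x_i)$ far from $y_i$ for $i\in B$ and $h(x_i)=y_i$ for $i\notin B$. The empty set is always a pattern.

Draw $T\subseteq[N]$ uniformly. Then draw $B$ uniformly among the largest patterns disjoint from $T$, and set
$$q_i(\sigma)=\mathbb P[i\in B\mid i\notin T].$$
Permuting the examples permutes these numbers in the same way. Lemma B.1 applies to them, with $h_T$ a hypothesis realizing $B$. Taking $m=2$ in (2) gives
$$|\{i:q_i(\sigma)\ge1/2\}|\le2d(20+6\ln2)\le50d.\tag{4}$$

**The learner.** Given $S$ and $x$, call a label $y$ *safe* if the sequence $\sigma_y=(S,(x,y))$ is realizable and $q_N(\sigma_y)<1/2$. Predict a safe label if there is one, and anything otherwise.

**Safe labels are pairwise near.** Suppose that $\sigma_y$ and $\sigma_{y'}$ are realizable and that $y,y'$ are far. Fix $T$ with $N\notin T$. Let $B$ and $B'$ be any largest patterns of $\sigma_y$ and $\sigma_{y'}$, respectively, that are disjoint from $T$.

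If $N\notin B$, the hypothesis realizing $B$ takes the value $y$ at $x$. It then realizes the pattern $B\cup\{N\}$ of $\sigma_{y'}$, so $|B'|>|B|$. Symmetrically, $N\notin B'$ implies $|B|>|B'|$. Hence $N\in B\cup B'$. Averaging gives $q_N(\sigma_y)+q_N(\sigma_{y'})\ge1$, so $y$ and $y'$ are not both safe.

The learner can therefore err only when the true label is not safe. By exchangeability and (4), this has probability at most $50d/N$. ∎

### B.3 Proof of Lemma B.1

Inequality (1) is linear in the $p_i$, so we may fix the hypotheses $h_T$ when proving it. Let $E(T)$ be the set of $i\in R$ for which $h_T(x_i)$ is far from $y_i$. This set is disjoint from $T$, so $\sum_{i\in R}p_i=2\,\mathbb E|E(T)|$.

For $U\subseteq R$, let $\mathcal F_U$ consist of the sets $B\subseteq U$ for which some hypothesis is far from the labels on $B$ and equal to them on $U\setminus B$. Any set of indices shattered by $\mathcal F_U$ gives a shattered set in the sense of Definition 3.1, with the target hypothesis as witness. Hence
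$$|\mathcal F_U|\le\Phi:=(e(1+|R|/d))^d.$$

Now fix $T\setminus R$, and count pairs $(T,B)$ with $B\subseteq E(T)$. Map such a pair to $(U,B)$, where $U=(T\cap R)\cup B$. This map is injective, and $B\in\mathcal F_U$. Therefore
$$\sum_{T\cap R}2^{|E(T)|}\le\sum_{U\subseteq R}|\mathcal F_U|\le2^{|R|}\Phi.$$
Thus $\mathbb E\,2^{|E(T)|}\le\Phi$. Jensen's inequality and $2/\ln2<3$ give (1).

For (2), fix $u\in(0,1]$. Put $R=\{i:p_i>u\}$, $t=|R|/d$ and $F(u)=\sum_{i\in R}p_i$. From (1) and $\ln(1+t)\le\sqrt t$ we get $ut\le3(1+\sqrt t)$, so $t\le36/u^2$. Using (1) again,
$$F(u)\le3d\big(1+\ln(37/u^2)\big)\le d\big(14+6\ln(1/u)\big).$$
Finally,
$$\sum_ip_i\min\{1,mp_i\}=m\int_0^{1/m}F(u)\,du\le d(20+6\ln m).\qquad∎$$

### B.4 Proof of Lemma B.2

Let $K=\bigcap_{j\in[m]}C_{\{j\}}$. This compact convex set contains every Radon point of $k+2$ of the points $z_j$. We seek a distribution on $K$.

**Duality.** Consider the game in which one player chooses $z\in K$, the other chooses a nonempty $B\subseteq[m]$, and the first pays $\mathbf 1\{z\notin C_B\}\,m/|B|$. There are finitely many distinct payoff vectors. By the minimax theorem and scaling, it suffices to prove the following: for all weights $w_B\ge0$ with $\sum_Bw_B|B|/m=\ln(k+1)$,
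$$w^*:=\min_{z\in K}\sum_{B:\,z\notin C_B}w_B\le\psi\ln(k+1)=4(k+1)\ln2.\tag{5}$$

Let $\mathcal R_1,\mathcal R_2$ be independent random families, each containing every $B$ independently with probability $1-e^{-w_B/2}$. Their union $\mathcal R$ contains $B$ with probability $1-e^{-w_B}$. Call a family $\mathcal Q$ *feasible* if $K\cap\bigcap_{B\in\mathcal Q}C_B$ is nonempty. In that case, let $z(\mathcal Q)$ be the unique point of least Euclidean norm in this intersection.

**Feasibility.** Let $W=[m]\setminus\bigcup_{B\in\mathcal R}B$. By Jensen's inequality,
$$\mathbb E|W|=\sum_{j=1}^m\exp\Big(-\sum_{B\ni j}w_B\Big)\ge\frac m{k+1}=2(k+1).$$
Since $|W|\le m$, it follows that $\mathbb P[|W|\ge k+2]\ge(k+1)/m$. On this event, a Radon point of $k+2$ points indexed by $W$ lies in $K$ and in every $C_B$ with $B\in\mathcal R$. So $\mathcal R$ is feasible with probability at least $1/(2(k+1))\ge2^{-(k+1)}$.

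**Thinning.** Fix a feasible $\mathcal R$, and let $O=\{u\in K:\|u\|_2<\|z(\mathcal R)\|_2\}$. The convex sets $O$ and $C_B$, for $B\in\mathcal R$, have empty intersection. By Helly's theorem, at most $k+1$ of them do. These must include $O$, since the others share $z(\mathcal R)$. We obtain $\mathcal Q\subseteq\mathcal R$ with $|\mathcal Q|\le k$ such that every family between $\mathcal Q$ and $\mathcal R$ has the optimum $z(\mathcal R)$.

Given $\mathcal R$, its members belong to $\mathcal R_1$ independently, each with probability $1/(1+e^{-w_B/2})\ge1/2$. Thus $\mathcal Q\subseteq\mathcal R_1$ with conditional probability at least $2^{-k}$, and
$$\mathbb P[\mathcal R\text{ is feasible and }z(\mathcal R_1)=z(\mathcal R)]\ge4^{-(k+1)}.$$

On this event, $z(\mathcal R_1)$ lies in $C_B$ for every $B\in\mathcal R_2$. For any fixed feasible $\mathcal R_1$, that has probability at most $e^{-w^*/2}$. Hence $e^{-w^*/2}\ge4^{-(k+1)}$, which is (5). ∎

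## C Lower Bounds

Both lower bounds reduce to a prediction problem at a single point.

A *configuration* on $\mathbb T_s$ consists of a label $y\in\mathbb R^k$ and a prediction $z_v\in\mathbb R^k$ for each leaf $v$. We require that no $z_v$ is at distance exactly $\gamma$ from $y$. We also require that the set of leaves whose prediction is far from $y$ is either empty or equal to $\{v:I\preceq v\}$ for some node $I$. In the latter case, the configuration has *type* $I$.

**Definition C.1.** A finitely supported distribution on configurations is *$(\alpha,\beta,m)$-hard* if:

1. each node is the type with probability at most $\alpha$; and
2. for every set $W$ of at most $m$ leaves and every map $r$, the point $r((z_v)_{v\in W})$ is far from $y$ with probability at least $\beta$.

We allow $m=\infty$. Condition 2 extends to randomized maps by averaging. The following lemma is proved in Section C.3.

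**Lemma C.2.** *Suppose that an $(\alpha,\beta,m)$-hard distribution exists. Let $d\ge3$ and $0<\varepsilon\le\beta/4$. There are a class of $\gamma$-graph dimension at most $d$ and an interpolator with the following property. For every aggregation algorithm using at most $m$ hypotheses and every*
$$n\le\frac{d-2}{32\varepsilon}\cdot\frac\beta\alpha,$$
*some realizable distribution gives expected cutoff loss above $\varepsilon$.*

### C.1 Proof of Theorem 3.3

Let $s$ be a positive multiple of $4$, let $Q=2^{22}s$, and suppose that $k\ge3Q$. We construct an $(\alpha,\beta,\infty)$-hard distribution with
$$\alpha=2^{-4s}/s,\qquad\beta=2^{-4s-2}.\tag{6}$$
Write $N=2^s-1$ for the number of nodes of $\mathbb T_s$. For a subtree $\mathcal T$, let $\mathcal T^+$ consist of its nodes and their children.

**Hashing the nodes.** There is a coloring of $\mathbb T_s$ with $Q$ colors that has the following property:

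> (H) In every subtree $\mathcal T$ with $s$ nodes, at least $s/2$ nodes have a color shared by no other node of $\mathcal T^+$.

To see this, color independently and uniformly. Fix $\mathcal T$ and expose the at most $3s$ colors in $\mathcal T^+$ one at a time. Each repeats an earlier color with conditional probability at most $3s/Q<2^{-20}$. The number of nodes with a shared color is at most twice the number of repeats. Failure therefore requires at least $s/4$ repeats, which has probability less than $2^{3s}2^{-5s}=4^{-s}$. A union bound over subtrees gives (H). Fix such a coloring.

**Predictions and halfspaces.** Number the nodes by distinct integers $\theta_J\in[N]$, and reserve three coordinates of $\mathbb R^k$ for each color. Let $u_J$ equal $(1,\theta_J,\theta_J^2)$ in the coordinates of the color of $J$, and zero elsewhere. Let $\lambda_I$ be the linear function with coefficients $(1-2\theta_I^2,\,4\theta_I,\,-2)$ in the coordinates of the color of $I$.

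If $I$ and $J$ have different colors, then $\lambda_I(u_J)=0$. Otherwise $\lambda_I(u_J)=1-2(\theta_I-\theta_J)^2$. This equals $1$ for $J=I$ and lies in $[-2N^2,-1]$ for $J\ne I$. Define
$$\delta=\frac1{4N^3},\qquad\eta=\Big(\frac\delta2\Big)^s,\qquad z_v=\sum_{J\preceq v}\delta^{|J|}u_J,\qquad g_I=\lambda_I-\eta.$$

*Claim 1. We always have $g_I(z_v)\ne0$, and $\{v:g_I(z_v)>0\}$ is either empty or equal to $\{v:I\preceq v\}$.*

If $I\not\preceq v$, no term of $\lambda_I(z_v)$ is positive, so $g_I(z_v)<0$. If $I\preceq v$, let $J$ be the shortest prefix of $I$ that has the color of $I$. Its term in $\lambda_I(z_v)$ has absolute value at least $\delta^{|J|}$. All other nonzero terms come from deeper nodes. Together with $\eta$, they contribute at most $2N^3\delta^{|J|+1}+\eta<\delta^{|J|}$ in absolute value. Thus $g_I(z_v)$ is positive if $J=I$ and negative otherwise, regardless of $v$. This proves the claim.

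*Claim 2. For every $z\in\operatorname{conv}\{z_v\}$, there is a subtree with $s$ nodes of which at least $s/2$ satisfy $g_I(z)>0$.*

Write $z=\sum_vw_vz_v$ as a convex combination. Then $z=\sum_Ja_Ju_J$, where
$$a_J=\delta^{|J|}\sum_{v:\,J\preceq v}w_v.$$
The coefficient of a child is at most $\delta$ times that of its parent. Let $\mathcal T$ consist of $s$ nodes with the largest coefficients, and let $a^*$ be the smallest of these coefficients. Some leaf has weight at least $2^{-(s-1)}$, and it has $s$ prefixes. Hence $a^*\ge(\delta/2)^{s-1}>2\eta$.

It follows that $\mathcal T$ is a subtree. A node outside $\mathcal T^+$ has its parent outside $\mathcal T$, so its coefficient is at most $\delta a^*$. Each of the nodes $I\in\mathcal T$ provided by (H) therefore satisfies
$$g_I(z)\ge a^*-N\cdot2N^2\cdot\delta a^*-\eta=a^*/2-\eta>0.$$
This proves the claim.

**Predictions outside the hull.** Call a set $G$ of nodes *sparse* if it contains fewer than $s/2$ nodes of every subtree with $s$ nodes. For sparse $G$, consider the closed convex set
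$$P_G=\{z:g_I(z)\le0\text{ for all }I\notin G\}.$$
It contains the origin, and by Claim 2 it is disjoint from $\operatorname{conv}\{z_v\}$. By strict separation, there is an affine function $g_G$ that is positive on $P_G$ and negative at every $z_v$.

Apply Lemma A.1 to each of the functions $g_I$ and $g_G$, with $F=\{z_v:g(z_v)<0\}$ and a common radius $R$. Rescale the whole construction so that $R=\gamma$. We obtain labels $y_I$ and $y_G$. Each is far from all points where its function is positive, and at distance less than $\gamma$ from each $z_v$ where its function is negative.

**The hard distribution.** The predictions $z_v$ are fixed, and only $y$ is random.

- For each node $I$, take $y=y_I$ with probability $\alpha$.
- With probability $1/2$, draw $G$ by including each node independently with probability $2^{-16}$. Take $y=y_G$ if $G$ is sparse, and use the label of the empty set of nodes otherwise.
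- With the remaining probability $1/2-N\alpha\ge0$, use the label of the empty set of nodes.

By Claim 1 these are configurations, and each type has probability at most $\alpha$. Since the predictions are fixed, any map $r$ outputs a fixed point $z$. Let $V=\{I:g_I(z)>0\}$. If $|V|\ge s/4$, then $z$ is far from $y$ with probability at least $\alpha s/4=\beta$.

Suppose instead that $|V|<s/4$. The random set $G$ contains $V$ with probability at least $2^{-4s}$. Given this, $G$ fails to be sparse only if some subtree with $s$ nodes contains at least $s/4$ nodes of $G\setminus V$. That has conditional probability at most $4^s2^s2^{-4s}\le1/2$. When $G$ is sparse and contains $V$, we have $z\in P_G$, so $z$ is far from $y_G$. The error probability is again at least $\frac12\cdot2^{-4s}\cdot\frac12=\beta$. This establishes (6).

**Choice of parameters.** Let $s$ be the largest positive multiple of $4$ with $3\cdot2^{22}s\le k$ and $\varepsilon\le2^{-4s-4}$. If it exists, then $s=\Omega(\min\{k,\ln(1/\varepsilon)\})$, and Lemma C.2 covers all $n\le(d-2)s/(128\varepsilon)$.

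If no such $s$ exists, then $\min\{k,\ln(1/\varepsilon)\}$ is bounded by a universal constant. In that case use the one-node tree, with $z_v=0$ and $y=\pm2\gamma w$ for a unit vector $w$ and a uniform sign. This distribution is $(1,1/2,\infty)$-hard. Lemma C.2 then covers all $n\le(d-2)/(64\varepsilon)$ for $\varepsilon\le1/8$. ∎

### C.2 Proof of Theorem 3.7(b)

By the minimality of $\kappa$, there are $\kappa$ closed $\gamma$-balls with empty intersection, any $\kappa-1$ of which meet. Their centers satisfy $\min_z\max_j\|z-y_j\|>\gamma$. Scale the centers by a factor slightly less than one, so that this inequality persists. We then have points $a_1,\dots,a_\kappa$ with $\|a_j-y_i\|<\gamma$ for $i\ne j$. Necessarily $\|a_j-y_j\|>\gamma$.

**The hard distribution.** On $\mathbb T_s$, choose each node as the type with probability $\alpha=2^{-s-1}$. With the remaining probability, which is at least $1/2$, choose no type. Independently draw $\mathbf j\in[\kappa]$ uniformly and put $y=y_{\mathbf j}$. Leaves below the type receive $z_v=a_{\mathbf j}$. All other leaves receive independent uniform points of $\{a_j:j\ne\mathbf j\}$.

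**Hardness.** Fix a set $W$ of at most $\kappa$ leaves, which we may assume is nonempty. Each level of the tree partitions $W$ according to the ancestors at that level. These partitions successively refine each other, so at most $\kappa$ of them are distinct. One partition $W_1,\dots,W_q$ therefore occurs at $s/\kappa$ or more levels.

Let $E$ be the event that $z_v=a_i$ for all $i\le q$ and $v\in W_i$. On $E$, a map $r$ outputs a fixed point, and this point is far from some $y_j$. Its error probability is thus at least $\mathbb P[E,\ \mathbf j=j]$.

- If $j\le q$, let the type be the ancestor of $W_j$ at one of the levels above. The other leaves of $W$ receive their prescribed values with probability at least $\kappa^{-\kappa}$. Hence $\mathbb P[E,\ \mathbf j=j]\ge s\alpha\kappa^{-\kappa-2}$.
- If $j>q$, consider the case of no type. It gives $\mathbb P[E,\ \mathbf j=j]\ge\frac12\kappa^{-\kappa-1}\ge s\alpha\kappa^{-\kappa-2}$.

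So the distribution is $(\alpha,\beta,\kappa)$-hard with $\beta=s\alpha\kappa^{-\kappa-2}$. Take $s=\lfloor\frac12\log_2(1/\varepsilon)\rfloor$. Then $\alpha\ge\sqrt\varepsilon/2$, so $\beta\ge4\varepsilon$ once $\varepsilon$ is small in terms of $\kappa$. Lemma C.2 completes the proof. ∎

For real labels and $\gamma<1/2$, we may take $y_1=0$, $y_2=1$, $a_1=1-\gamma/2$ and $a_2=\gamma/2$. All labels in the reduction below can then be kept in $[0,1]$, as in HLZ.

### C.3 Proof of Lemma C.2

**Normalization.** Put $D=d-2$. Mixing the hard distribution with a fixed configuration that has no type multiplies $\alpha$ and $\beta$ by the same factor. We may therefore assume that $\beta=4\varepsilon$. The bound on the sample size becomes $n\le D/(8\alpha)$.

Next, add to each $z_v$ a small generic vector that depends only on $v$. This preserves types, because the distance inequalities are strict. It preserves hardness, because the shifts can be absorbed into $r$. We may thus assume that in every configuration, $y$ and the points $z_v$ are pairwise distinct. Let $\mu$ be the resulting distribution and $\Omega$ its support.

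**A class of dimension at most $D$.** Fix an integer $M\ge\max\{2,D/(4\alpha)\}$, so that $M\ge2n$. Let $X_0=[D]\times\Omega\times[M]$. The point $x=(i,\omega,j)$ lies in *slice* $i$. It inherits from $\omega$ its type and the values $y(x)$ and $z_v(x)$.

Consider a leaf $v$ and a set $U$ of points in one slice at which $z_v$ is near $y$. Let $h_{v,U}$ equal $y$ on $U$ and $z_v$ on the rest of the slice. This function is far from $y$ exactly at the points whose type is a prefix of $v$. Let $\mathcal H_0$ consist of all functions that, on each slice, equal either $y$ or some $h_{v,U}$.

No two points $x,x'$ of one slice are shattered. There are two cases.

- The witness equals some $z_v$ at one of them, say $x$. By distinctness, the witness and all hypotheses agreeing with it at $x$ have the form $h_{v,U}$ on the slice, with this same $v$. Any two such functions are near at $x'$.
- The witness equals $y$ at both. If some hypothesis is far at both, their types are prefixes of one leaf. Say the type of $x$ is a prefix of the type of $x'$. Then every hypothesis that is far at $x'$ is also far at $x$.

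Hence $\mathcal H_0$ has $\gamma$-graph dimension at most $D$.

**The final class.** Let $\mathcal X$ be the disjoint union of the sets $X_0^t$ for $t\ge1$. Choose a label $\star$ not used so far, and let $Y_0$ be the finite set of all labels used, including $\star$. For each line $\ell$, place a copy of $\mathcal H_0$ on $\ell$ and extend its members by $\star$. Let $\mathcal H$ consist of all these functions, together with all functions into $Y_0$ that differ from $\star$ at no more than one point.

Call $\{x:h(x)\ne\star\}$ the *support* of $h$. Two distinct supports share at most one point. Let $Z$ be a shattered set, and distinguish two cases.

- At least two points of $Z$ lie in the support of the witness. All hypotheses agreeing with the witness at two such points belong to one copy of $\mathcal H_0$. This copy shatters the rest of $Z$, so $|Z|\le D+2$.
- At most one point of $Z$ lies in that support. If three points $a,b,c\in Z$ lay outside it, shattering would give one support containing $a,b,c$ and another containing $a,b$ but not $c$. This is impossible, so $|Z|\le3$.

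Thus $\mathcal H$ has $\gamma$-graph dimension at most $d$.

**The interpolator.** On a sequence with at most one distinct point, return the consistent function that equals $\star$ everywhere else.

Suppose that a sequence has at least two distinct points, all lying on one line and labeled by the copy of $y$ on that line. The line is then unique. In each of its slices, let $U$ be the set of points that occur in the sequence. If some leaf $v$ has $z_v$ near $y$ throughout $U$, use $h_{v,U}$ for the first such leaf. Otherwise use $y$ on that slice.

On all other realizable sequences, return any consistent hypothesis.

**The hard distribution.** Now fix an aggregation algorithm, its rule $r$, and $n$. Color each $x\in\mathcal X$ by the table of probabilities
$$\mathbb P[r(\vec z,x)\text{ is far from }b],$$
rounded down to multiples of $\varepsilon$. Here $b$ ranges over $Y_0$, and $\vec z$ ranges over tuples from $Y_0$ of length at most $m(n)$. There are finitely many colors, so the Hales–Jewett theorem gives a monochromatic line.

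Identify this line with $X_0$, and fix a point $x_0$ on it. Let $\mathcal D$ draw $x=(i,\omega,j)$ with independent coordinates, where $i$ and $j$ are uniform and $\omega\sim\mu$. Label $x$ by $y(x)$. This distribution is realizable.

**Most slices have a free path.** Fix a slice, and mark the nodes that occur as types of sampled points in it. Call the slice *open* if some leaf has no marked prefix.

If the slice is not open, its topmost marked nodes form an antichain that meets every root-to-leaf path. Such an antichain with $j$ nodes is determined by its $j-1$ proper ancestors, which form a subtree. There are therefore at most $4^{j-1}$ of them. Distinct nodes must be marked by distinct examples, so $j$ given nodes are all marked with probability at most $(n\alpha/D)^j\le8^{-j}$. Consequently,
$$\mathbb P[\text{the slice is not open}]\le\sum_{j\ge1}4^{j-1}8^{-j}=\frac14.$$

**The loss on an open slice.** Condition on the sample and on the selected subsamples, and consider an open slice. A leaf with no marked prefix is available to the interpolator on every subsample. Hence each returned hypothesis equals either $\star$ or $z_v$, for one fixed leaf $v$, on all unsampled points of the slice.

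At an unsampled point $(i,\omega,j)$, the rule therefore receives a tuple $\vec z(\omega)$ determined by the predictions of a fixed set of at most $m$ leaves. Let $p(\omega)$ be the probability that $r(\vec z(\omega),x_0)$ is far from the label of $\omega$. By hardness,
$$\sum_\omega\mu(\omega)p(\omega)\ge\beta=4\varepsilon.$$

Since the line is monochromatic, the actual error probability at $(i,\omega,j)$ is at least $\max\{0,p(\omega)-\varepsilon\}$. Since $M\ge2n$, at least half of the points with given $i$ and $\omega$ are unsampled. The expected loss on an open slice, conditional on the test point lying in that slice, is therefore at least $(4\varepsilon-\varepsilon)/2$.

Each slice is open with probability at least $3/4$. Averaging over the slices gives
$$\mathbb E_{S\sim\mathcal D^n}[\mathcal L^\gamma_{\mathcal D}(\mathcal A'(S))]\ge\frac34\cdot\frac{3\varepsilon}2>\varepsilon.\qquad∎$$
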